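# How Far TRAK Can Trace a Noisy Copy: A Sharp Lower Bound on the Projection Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

TRAK attributes a prediction to training points by comparing randomly projected gradients. Tong, Zou, Ghosh and Maleki showed that very few projections separate a training point from unrelated ones when the test input is an exact copy of it. They also argued that a copy with correlation $\alpha$ merely rescales the influence by $\alpha$. We determine how far this guarantee extends. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of the noise operator that produces the copy, and put $k^*=d/\sum_{l\le d}\lambda_l^2$. For Gaussian and Boolean inputs, and for **every** $d$-parameter model with well-conditioned, stable gradients, TRAK with $d^{-\epsilon}k^*$ projections gives the true source an asymptotically uniform rank. We construct a model for which $d^{\epsilon}k^*$ projections suffice. For $p$ Gaussian features, $d=p^m$ and $\alpha\ge p^{-1/2}$, the largest possible relative influence is about $\alpha^m$, and $k^*\asymp\alpha^{-2m}$. For Boolean inputs with $p\asymp\log d$, any constant noise rate forces $k^*$ to be a power of $d$, whose exponent we compute.

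## 1 Introduction

### 1.1 Related work and contributions

Influence functions estimate how a prediction changes when a training point is removed (Koh and Liang, 2017). TRAK (Park et al., 2023) makes them affordable by projecting $d$-dimensional gradients to $k$ dimensions. Its storage cost is proportional to $k$, so it matters how small $k$ can be.

Tong et al. (2026) give an encouraging answer when the test input equals a training input. The score of that training point stands out once $k\gg d/\|\beta^*\|^2$, and under their assumptions this threshold is polylogarithmic. In applications, however, a test input usually only resembles its source. Their Section 2.3 and Appendix B.4 sketch an extension to inputs with correlation $\alpha$, in which the influence is multiplied by $\alpha$. That would make $k\approx\alpha^{-2}$ sufficient at every model size.

Other work studies how accurately scores are approximated. Rubinstein and Hopkins (2026) find sharp error rates for unprojected attributions in logistic regression. LeJeune et al. (2024) and Seth et al. (2027) describe a sketched inverse as a damped inverse plus noise. The closest lower bounds are those of Hu et al. (2026). They show that preserving all scores requires $k$ to reach the rank of the curvature matrix or, with a ridge and in the worst case, its effective dimension. Such bounds do not rule out *finding the source* with a small $k$, as the exact-copy result shows. Our lower bound concerns this weaker task, and it holds for a typical test input in every model of the class.

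**Scope of our contributions.** Like Tong et al., we work with underparameterized, well-conditioned models and Gaussian projections. Our thresholds are sharp up to factors $d^{o(1)}$. We do not cover projections adapted to the model.

**Negative result:** With polynomially fewer than
$$k^*=\frac{d}{\lambda_1^2+\dots+\lambda_d^2}\tag{1}$$
projections, TRAK ranks the source no better than a random guess. No architecture in the class avoids this. Averaging over projections helps only through their total dimension.

**Positive result:** For some model, polynomially more than $k^*$ projections place the source above almost all other training points. Thus (1) is the limit of what the choice of model can achieve.

Both results rest on a sharp bound for the absolute inner product of two gradients (Theorem 2.5). Without the absolute value, such a bound follows from Ky Fan's principle. The same spectral viewpoint underlies the theory of contrastive learning of HaoChen et al. (2021), and the degree $\log d/\log p$ is familiar from Ghorbani et al. (2021). Maps into a fixed orthonormal basis are the subject of lower bounds for locality-sensitive hashing (O'Donnell et al., 2014). The absolute value changes the answer (Remark 2.6) and calls for matrix inequalities.

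For Gaussian inputs we iterate the noncommutative Khintchine inequality, an idea of Haagerup and Pisier (1993). For Boolean inputs we tensorize Hanner's inequality for Schatten norms, conjectured by Ball et al. (1994) and proved in full by Heinävaara (2025). Its connection to block matrices appears in King (2003). Related inductions on the cube were used by Ben-Aroya et al. (2008) and, with the scalar Hanner inequality, by Kirshner and Samorodnitsky (2021).

### 1.2 TRAK influence function

Let $z_j=(y_j,x_j)$, $j\le n$, be i.i.d., with $x_j\in\mathbb R^p$. Let $\hat\beta\in\mathbb R^d$ minimize $\sum_j\ell(y_j,f(x_j;\beta))$, chosen symmetrically in the data, and let $\hat\beta_{/j}$ be the minimizer without $z_j$. Write $g_j=\nabla f(x_j;\hat\beta)$ and $g_{\rm new}=\nabla f(x_{\rm new};\hat\beta)$. Let $\dot\ell_j,\ddot\ell_j$ be the derivatives of the loss at the $j$th fitted value, and put $H_{/j}=\sum_{l\ne j}\ddot\ell_lg_lg_l^\top$. The true influence and its approximate leave-one-out version are
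$$\mathcal I^{\rm True}(z_j,z_{\rm new})=f(x_{\rm new};\hat\beta_{/j})-f(x_{\rm new};\hat\beta),\qquad \mathcal I^{\rm ALO}(z_j,z_{\rm new})=\dot\ell_j\,g_{\rm new}^\top H_{/j}^{-1}g_j .$$

For $S\in\mathbb R^{d\times k}$, let $Q_S(H)=S(S^\top HS)^{-1}S^\top$. Given independent standard Gaussian matrices $S_1,\dots,S_M$, the TRAK score is
$$\tau_j=\frac1M\sum_{s=1}^M\dot\ell_j\,g_{\rm new}^\top Q_{S_s}(H_{/j})\,g_j .$$
For $M=1$, the Sherman–Morrison formula shows that this is the score analyzed by Tong et al. Undefined scores are set to zero.

The test input will be a noisy copy of $x_1$. We measure success by the normalized rank of this source,
$$R=\tfrac1n\,\#\{j\ge2:\ |\tau_j|\ge|\tau_1|\}.$$
Separation from unrelated points means $R\to0$. For a random guess, $R$ is asymptotically uniform on $[0,1]$.

## 2 Main theoretical contributions

### 2.1 Our theoretical framework

All limits are taken as $n,p,d\to\infty$, and $\epsilon>0$ is fixed. We consider two designs.

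- **(G) Gaussian inputs.** Here $x_j\sim N(0,\Sigma)$ with $\Sigma\succ0$, and $x_{\rm new}=\alpha x_1+\sqrt{1-\alpha^2}\,x'$ for a fresh input $x'$. The correlation $\alpha\in[0,1)$ may depend on $n$, and $p\le d\le p^{O(1)}$. This is the correlated model of Tong et al.
- **(B) Boolean inputs.** Here $x_j$ is uniform on $\{\pm1\}^p$, and $x_{\rm new}$ is $x_1$ with a uniformly random set of $w=\lfloor\delta p\rfloor$ coordinates flipped. We fix $\delta\in(0,\frac12)$ and $\gamma\in(0,\log2)$, and take $\log d=(\gamma+o(1))p$. This describes a model that is very large relative to the dimension of its data.

Let $1=\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of the operator $T\varphi(x)=\mathbb E[\varphi(x_{\rm new})\mid x_1=x]$ on $L^2$. Define $k^*$ by (1), and put $\Lambda=(k^*)^{-1/2}$. Then $d^{-1/2}\le\Lambda\le1$.

**Assumption 2.1 (Model regularity).** There are a number $1\le L=d^{o(1)}$, a deterministic map $g_*$ with $\mathbb E\,g_*(x)g_*(x)^\top\preceq (L/d)I$, and a symmetric matrix $H^0$ depending only on $z_2,\dots,z_n$, such that the following hold with probability tending to 1.

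**(A1) Conditioning.** We have $\dot\ell_1\neq0$. The norms $\|g_1\|,\|g_{\rm new}\|$ and all eigenvalues of $\frac dnH_{/1}$ lie in $[1/L,L]$.

**(A2) Stability.** Each of $\|g_1-g_*(x_1)\|$, $\|g_{\rm new}-g_*(x_{\rm new})\|$ and $\frac dn\|H_{/1}-H^0\|$ is at most $L/\sqrt d$.

No smoothness in $x$ is required.

**Example 2.2 (Arbitrary features).** Let $f(x;\beta)=g(x)^\top\beta$, with squared loss, Gaussian noise and $n\ge d^{1+\epsilon}$. Suppose $\|g(x)\|$ and the eigenvalues of $d\,\mathbb E gg^\top$ lie between $d^{-o(1)}$ and $d^{o(1)}$. By the matrix Chernoff bound, Assumption 2.1 holds with $g_*=g$ and $H^0=H_{/1}$. Here $\mathcal I^{\rm ALO}=\mathcal I^{\rm True}$.

**Example 2.3 (Nonlinear models).** Consider a model satisfying Assumptions B.1–B.8 of Tong et al., with $d^{1+\epsilon}\le n\le d^{O(1)}$. Taking traces in those assumptions gives $\|\beta^*\|^2=d^{1+o(1)}$. Together with their Lemma B.10, this gives (A1) and the gradient bounds in (A2), with $g_*=\nabla f(\cdot\,;\beta^*)$.

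Let $H^0$ be $H_{/1}$ evaluated at $\hat\beta_{/1}$. By Step 2 in the proof of their Theorem 2.12, this changes the gradient matrix by at most $d^{o(1)}n^{-1/2}$ in operator norm. It changes the vector of weights $\ddot\ell_l$ by at most $d^{o(1)}\sqrt{d/n}$ in Euclidean norm. The gradient matrix has norm at most $d^{o(1)}\sqrt{n/d}$ and rows of norm at most $d^{o(1)}$. Hence the two changes move $H_{/1}$ by at most $d^{-1/2+o(1)}$ and $d^{o(1)}$, respectively. So (A2) holds whenever the loss is squared or $n\ge d^{3/2}$.

### 2.2 Theoretical results

#### 2.2.1 Overview of the results

- Section 2.2.2 evaluates $k^*$ and bounds the influence of a point on its noisy copy.
- Section 2.2.3 gives the lower bound on the projection dimension.
- Section 2.2.4 shows that both bounds are attained.

**Table 1.** The best behavior any model can achieve, up to factors $d^{o(1)}$. Decimal exponents are rounded.

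| Test input | Influence / self-influence | Projections needed |
|---|---|---|
| Exact copy (Tong et al.) | $1$ | $1$ |
| (G), $d=p^m$, $\alpha\ge p^{-1/2}$ | $\alpha^m$ | $\alpha^{-2m}$ |
| (G), $\alpha\le p^{-1/2}$ | $d^{-1/2}$ or less | $d$ or more |
| (B), $d=2^{p/2}$, 10% of bits flipped | $d^{-0.08}$ | $d^{0.17}$ |
| (B), $d=2^{p/2}$, 25% of bits flipped | $d^{-0.31}$ | $d^{0.62}$ |

#### 2.2.2 Size of influence

We first evaluate $k^*$. Let $h$ and $D$ denote binary entropy and binary relative entropy, in nats. In design (B), put $\mu_0=\frac12-\sqrt{\delta(1-\delta)}$. For $0<\mu\le\mu_0$, let $\rho=\rho(\mu)$ be the larger root of
$$(1-\mu)\rho^2-(1-2\delta)\rho+\mu=0,\tag{2}$$
and set $\phi(\mu)=\mu\log(1/\rho)-D\big(\delta\,\|\,\frac{1-\rho}2\big)$.

**Proposition 2.4.** In design (G), with $m=\lceil\log d/\log p\rceil$,
$$k^*\asymp\min_{0\le j\le m}\alpha^{-2j}\max(1,d/p^j).$$
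In design (B), $k^*=e^{p\mathcal E+o(p)}$, where
$$\mathcal E=2\phi(\mu_*)+\gamma-h(\mu_*)\in(0,\gamma),\qquad \mu_*=\min\{h^{-1}(\gamma),\mu_0\}.$$
If $\gamma\ge h(\mu_0)$, this simplifies to $\mathcal E=\gamma-\log2+h(\delta)$.

In the last case, the best compression ratio $d/k^*$ is, to exponential order, the exponential of the mutual information between an input and its copy. It no longer grows with the model size.

The next inequality is the main technical result.

**Theorem 2.5.** In either design, every measurable map $g$ into $\mathbb R^d$ with $\|g(x)\|\le1$ and $\mathbb E\,gg^\top\preceq I/d$ satisfies
$$\mathbb E\,\big|g(x_1)^\top g(x_{\rm new})\big|\le d^{o(1)}\Big(\frac1d\sum_{l\le d}\lambda_l^2\Big)^{1/2}=d^{o(1)}\Lambda ,$$
where the $o(1)$ does not depend on $g$.

Both statements are proved in Appendices A.2.1 and A.2.2.

**Remark 2.6.** Ky Fan's principle bounds the signed mean by $d^{-1}\sum_{l\le d}\lambda_l$, which can be polynomially smaller than $\Lambda$. For $d=p^{3/2}$ and $\alpha=p^{-1/3}$, the two are of order $p^{-2/3}$ and $p^{-7/12}$. The larger order is attained by the model of Theorem 2.10, so a calculation of means alone would give the wrong threshold.

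**Corollary 2.7.** In either design, under Assumption 2.1,
$$\frac{|\mathcal I^{\rm ALO}(z_1,z_{\rm new})|}{|\mathcal I^{\rm ALO}(z_1,z_1)|}=O_p\big(d^{o(1)}\Lambda\big).$$

The proof is in Appendix A.2.3.

#### 2.2.3 Projection step

**Theorem 2.8.** In either design, suppose Assumption 2.1 holds and $Mk\le d^{-\epsilon}k^*$. Then $R$ converges in distribution to the uniform law on $[0,1]$.

A version that need not be sharp holds for general data and perturbations.

**Proposition 2.9.** Let $x_{\rm new}$ be generated from $x_1$ with fresh randomness. Suppose the two have the same law and a square-integrable joint density with respect to the product of their laws. Under Assumption 2.1, the conclusion of Theorem 2.8 holds if, for some even integer $t\ge2$,
$$Mk\le d^{-\epsilon}\Big(d\Big/\sum_{l\ge1}\lambda_l^t\Big)^{2/t}.$$

Both are proved in Appendix A.2.3. For Gaussian inputs, $\sum_l\lambda_l^t=(1-\alpha^t)^{-p}$. Taking $t$ to be a large constant shows that a power of $d$ is also necessary there when $\alpha$ is fixed and $p=O(\log d)$.

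#### 2.2.4 Sharpness

**Theorem 2.10.** In either design, suppose $k^*\le d^{1-\epsilon}$ and $n\ge d^{1+\epsilon}$. There is a least-squares model with exactly $d$ parameters that satisfies Assumption 2.1 and has the following properties.

1. With probability tending to 1, $|\mathcal I^{\rm True}(z_1,z_{\rm new})|\ge d^{-o(1)}\Lambda\,|\mathcal I^{\rm True}(z_1,z_1)|$.
2. If $k\le d/2$ and $Mk\ge d^{\epsilon}k^*$, then $R\to0$ in probability.

The proof is in Appendix A.2.4. The features are monomials of one degree, each repeated with several random sign patterns.

### 2.3 Discussion of our theoretical results

Take $d=p^m$ and $\alpha=p^{-a}$ with $0<a<\frac12$. Linear scaling in $\alpha$ would predict that about $p^{2a}$ projections suffice. By Theorem 2.8, about $p^{2am}=d^{2a}$ are necessary. Thus, for the same data and the same perturbation, a larger model needs polynomially more projections.

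The extension sketched by Tong et al. is conditional on a non-negligible first Hermite component. Good conditioning excludes this once $d\ge p^{1+\epsilon}$. Indeed, for whitened inputs with coordinates $x^{(a)}$, the degree-one energy of the gradient is $\sum_{a\le p}\|\mathbb E[x^{(a)}g_*(x)]\|^2\le Lp/d$. Their supporting experiment has $d=2p$, where our formula also gives $\Lambda\asymp\alpha$ for $\alpha\ge p^{-1/2}$.

## 3 Conclusion and future directions

For well-conditioned models, the quantity $d/\sum_{l\le d}\lambda_l^2$ is the smallest projection dimension with which TRAK can trace a noisy copy. It interpolates between $1$ for exact copies and $d$ for independent inputs. Doing better requires leaving our setting, for instance through ill-conditioned gradients, features that memorize individual points, or projections adapted to the model. The sharp exponent for Gaussian inputs with $p\asymp\log d$ remains open.

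## References

- K. Ball, E. Carlen, E. Lieb (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*
- A. Ben-Aroya, O. Regev, R. de Wolf (2008). A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs. *FOCS*.
- B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.*
- U. Haagerup, G. Pisier (1993). Bounded linear operators between C\*-algebras. *Duke Math. J.*
- N. Halko, P.-G. Martinsson, J. Tropp (2011). Finding structure with randomness. *SIAM Review*.
- J. HaoChen, C. Wei, A. Gaidon, T. Ma (2021). Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*.
- O. Heinävaara (2025). Tracial joint spectral measures. *Invent. Math.*; arXiv:2310.03227.
- P. Hu, Y. Hu, J. W. Ma, H. Zhao (2026). A unified theory of random projection for influence functions. arXiv:2602.10449.
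- C. King (2003). Inequality for p-norms of positive matrices. arXiv:quant-ph/0302069.
- N. Kirshner, A. Samorodnitsky (2021). A moment ratio bound for polynomials and some extremal properties of Krawchouk polynomials and Hamming spheres. *IEEE Trans. Inf. Theory*.
- P. W. Koh, P. Liang (2017). Understanding black-box predictions via influence functions. *ICML*.
- D. LeJeune, P. Patil, H. Javadi, R. Baraniuk, R. Tibshirani (2024). Asymptotics of the sketched pseudoinverse. *SIAM J. Math. Data Sci.*
- R. O'Donnell, Y. Wu, Y. Zhou (2014). Optimal lower bounds for locality-sensitive hashing (except when q is tiny). *ACM Trans. Comput. Theory*.
- S. M. Park, K. Georgiev, A. Ilyas, G. Leclerc, A. Madry (2023). TRAK: Attributing model behavior at scale. *ICML*.
- G. Pisier (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- I. Rubinstein, S. Hopkins (2026). On the accuracy of Newton step and influence function data attributions. *ICML*; arXiv:2512.12572.
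- A. Seth, S. Jain, Y. Tomar (2027). Sketched influence is damped influence plus sketch noise. arXiv:2612.47336.
- H. Tong, H. Zou, S. Ghosh, A. Maleki (2026). Understanding what TRAK gets right and wrong: A theory of data attribution. arXiv:2602.01312.
- J. Tropp (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*

## Appendix A: Proofs

Section A.1 states the known results we use. Section A.2 proves the results of Section 2, using three lemmas that are proved in Section A.3.

### A.1 Notations and cited results

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_t$ denote the operator, Frobenius and Schatten norms. Constants $c,C>0$ may change from line to line and may depend on the fixed parameters of the design. In (G) we take $\Sigma=I$, by a linear change of the inputs. We use the Gaussian Poincaré inequality, Bernstein's inequality, and the following facts. Below, $x$ and $\xi$ are independent standard Gaussian vectors.

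**(F1)** (Pisier, 1986, Theorem 2.2.) A matrix polynomial $F$ with $\mathbb EF(x)=0$ satisfies $\mathbb E\|F(x)\|\le\frac\pi2\,\mathbb E\|\sum_i\xi_i\partial_iF(x)\|$.

**(F2)** (Tropp, 2015, Theorem 4.1.1.) For fixed $d_1\times d_2$ matrices $B_i$,
$$\mathbb E\Big\|\sum\xi_iB_i\Big\|\le\sqrt{2\log(d_1+d_2)}\,\max\Big\{\Big\|\sum B_iB_i^\top\Big\|,\Big\|\sum B_i^\top B_i\Big\|\Big\}^{1/2}.$$

**(F3)** (Gaussian hypercontractivity.) A polynomial $P$ of degree $a$ satisfies $\|P(x)\|_{L^q}\le(q-1)^{a/2}\|P(x)\|_{L^2}$ for $q\ge2$.

**(F4)** (Heinävaara, 2025, Corollary 1.1.) For real $t\ge2$ and all matrices $X,Y$ of the same size,
$$\|X+Y\|_t^t+\|X-Y\|_t^t\le(\|X\|_t+\|Y\|_t)^t+\big|\|X\|_t-\|Y\|_t\big|^t .$$

**(F5)** (Tropp, 2015, Theorem 5.1.1.) Consider a sum of independent positive semidefinite $d\times d$ matrices of norm at most $r$, whose mean has spectrum in $[a,b]$. For $s\in(0,1)$, the sum has spectrum in $[(1-s)a,(1+s)b]$ with probability at least $1-2de^{-s^2a/(3r)}$.

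**(F6)** (Halko et al., 2011, Proposition 10.4.) A standard Gaussian $d\times k$ matrix with $d-k\ge4$ satisfies $\mathbb P\big(\|S^\dagger\|\ge\frac{e\sqrt d}{d-k+1}s\big)\le s^{-(d-k)}$ for $s\ge1$.

### A.2 Proofs of theorems

#### A.2.1 Proposition 2.4 and Theorem 2.5 in design (G)

Put $\theta_j=\min(1,p^j/d)^{1/2}$, so that $\theta_j=1$ for $j\ge m$. The operator $T$ has eigenvalue $\alpha^j$ with multiplicity $\binom{p+j-1}j\in[p^j/j!,\,p^j]$. Therefore
$$\max_{j\le m}\frac{\alpha^{2j}\theta_j^2}{j!}\le\Lambda^2\le\sum_{j\le m}\alpha^{2j}\theta_j^2 .\tag{3}$$
Since $m$ is bounded, this proves Proposition 2.4 in design (G).

**Step 1: Hermite expansion of $gg^\top$.** Write $g(x)g(x)^\top=\sum_rP_r(x)$, where the entries of $P_r$ lie in the Hermite space of degree $r$. Let $W_r=\mathbb E\|P_r\|_F^2$. Orthogonality gives
$$\mathbb E\big(g(x_1)^\top g(x_{\rm new})\big)^2=\sum_r\alpha^rW_r,\qquad\sum_rW_r\le1,\qquad W_r=\mathbb E\,g^\top P_rg\le\mathbb E\|P_r\|.\tag{4}$$

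**Step 2: Reduction to constant matrices.** Fix $r<2m$. For $a+b\le r$, let $F_{a,b}$ be the block matrix $(\partial_I\partial_JP_r)$, with block rows $I\in[p]^a$ and block columns $J\in[p]^b$. If $a+b<r$, it has mean zero. Stacking the matrices $\partial_iF_{a,b}$ vertically gives $F_{a+1,b}$, and stacking them horizontally gives $F_{a,b+1}$. By (F1) and (F2),
$$\mathbb E\|F_{a,b}\|\le C\sqrt{\log d}\,\big(\mathbb E\|F_{a+1,b}\|+\mathbb E\|F_{a,b+1}\|\big).$$
Iterating from $F_{0,0}=P_r$ yields
$$W_r\le C(\log d)^{r/2}\max_{a+b=r}\|F_{a,b}\|.\tag{5}$$

Let $\mathrm{He}_I(x)$ be the derivative $\partial_I$, in $s$ at $s=0$, of $e_s(x)=\exp(s^\top x-\|s\|^2/2)$. For $a+b=r$, Gaussian integration by parts shows that $F_{a,b}$ is the constant matrix with blocks $\mathbb E[\mathrm{He}_{IJ}\,gg^\top]$.

**Step 3: A bound for one side.** We claim that, for any vectors $U_I\in\mathbb R^d$ indexed by $I\in[p]^a$,
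$$\mathbb E\Big(\sum_I\mathrm{He}_I\;g^\top U_I\Big)^2\le C(\log d)^a\,\theta_a^2\sum_I\|U_I\|^2.\tag{6}$$
Normalize $\sum\|U_I\|^2=1$. Since $\|g\|\le1$, the left side is at most $\mathbb E\|\sum\mathrm{He}_IU_I\|^2\le a!$.

By Cauchy–Schwarz, it is also at most $\mathbb E[ZY]$, where $Z=\sum\mathrm{He}_I^2$ and $Y=\sum(g^\top U_I)^2$. Here $0\le Y\le1$ and $\mathbb EY\le1/d$, while (F3) gives $\|Z\|_{L^q}\le a!(2qp)^a$. Hölder's inequality with $q=\log d$ gives $\mathbb E[ZY]\le e\,a!(2p\log d)^a/d$. The smaller of the two bounds proves (6).

**Step 4: Conclusion.** Differentiate the identity $e_{s+s'}=\exp(-s^\top s')\,e_se_{s'}$. This gives
$$\mathrm{He}_{IJ}=\sum_\pi(-1)^{|\pi|}\,\mathbf 1\{I,J\text{ agree along }\pi\}\,\mathrm{He}_{I'}\mathrm{He}_{J'}.$$
The sum is over partial matchings $\pi$ between the positions of $I$ and those of $J$, and $I',J'$ list the unmatched entries.

Let $U,V$ be unit vectors. Up to sign and a reordering of indices, a matching of size $l$ contributes to $U^\top F_{a,b}V$ the term
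$$\sum_{I_0\in[p]^l}\mathbb E\Big[\Big(\sum_{I'}\mathrm{He}_{I'}\,g^\top U_{I_0I'}\Big)\Big(\sum_{J'}\mathrm{He}_{J'}\,g^\top V_{I_0J'}\Big)\Big].$$
Apply Cauchy–Schwarz to the expectation, then (6), then Cauchy–Schwarz over $I_0$. The term is at most $C(\log d)^{r/2}\theta_{a-l}\theta_{b-l}$ in absolute value.

There are boundedly many matchings, and $\theta_j$ is nondecreasing. So (5) gives $W_r\le C(\log d)^r\max_{a+b=r}\theta_a\theta_b$. By (4) and (3),
$$\mathbb E\big(g(x_1)^\top g(x_{\rm new})\big)^2\le\alpha^{2m}+C(\log d)^{2m}\max_{a+b<2m}(\alpha^a\theta_a)(\alpha^b\theta_b)\le C(\log d)^{2m}\Lambda^2 .$$
Taking square roots proves Theorem 2.5 in design (G). ∎

#### A.2.2 Proposition 2.4 and Theorem 2.5 in design (B)

View $T$ as a $2^p\times2^p$ transition matrix.

**Step 1: Reduction to a Schatten norm.** Let $\mathcal G$ have entries $2^{-p}g(x)^\top g(x')$. It is positive semidefinite and has the same nonzero eigenvalues as $\mathbb Egg^\top$. Hence $\operatorname{tr}\mathcal G\le1$ and $\|\mathcal G\|\le1/d$, so $\|\mathcal G\|_{t/(t-1)}\le d^{-1/t}$.

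Put $\Gamma(x,x')=T(x,x')\operatorname{sign}\mathcal G(x,x')$. For $t\ge2$, Hölder's inequality and the power mean inequality give
$$\mathbb E|g(x_1)^\top g(x_{\rm new})|=\operatorname{tr}(\Gamma^\top\mathcal G)\le\|\Gamma\|_t\,d^{-1/t},\qquad\Lambda\le\|T\|_t\,d^{-1/t}.\tag{7}$$

For $\rho\in(0,1)$, let $T_\rho$ flip each bit independently with probability $(1-\rho)/2$. Conditioned on making exactly $w$ flips, it becomes $T$. Thus $T\le e^{pD+o(p)}T_\rho$ entrywise, where $D=D(\delta\|\frac{1-\rho}2)$. Lemma A.1 gives
$$\|\Gamma\|_t,\ \|T\|_t\le e^{o(p)}Z,\qquad Z:=e^{pD}(1+\rho^t)^{p/t}.\tag{8}$$

**Step 2: Choice of parameters.** Fix $\mu\in(0,\mu_0]$. The roots $\rho\ge\bar\rho$ of (2) are real, because $(1-2\delta)^2=4\mu_0(1-\mu_0)$. They lie in $(0,1)$, because their sum is positive, their product lies in $(0,1)$, and the polynomial is positive at 1.

Define $t\ge2$ by $\bar\rho=\rho^{t-1}$. Then
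$$\rho^t=\frac\mu{1-\mu},\qquad(1-\rho)(1-\bar\rho)=\frac{2\delta}{1-\mu},\qquad(1+\rho)(1+\bar\rho)=\frac{2(1-\delta)}{1-\mu}.$$
Substituting these identities gives
$$e^{D}=(1-\mu)(1-\bar\rho)^\delta(1+\bar\rho)^{1-\delta},\qquad Z=e^{pD}(1-\mu)^{-p/t}=e^{p\,[h(\mu)/t-\phi(\mu)]}.\tag{9}$$

At $\mu=\mu_*$, either $h(\mu)=\gamma$ or $t=2$. In both cases (7)–(9) yield
$$\mathbb E|g(x_1)^\top g(x_{\rm new})|\le e^{-p\mathcal E/2+o(p)},\qquad\Lambda\le e^{-p\mathcal E/2+o(p)}.\tag{10}$$

**Step 3: An eigenspace that attains the bound.** The monomials $x^\omega=\prod_{a\in\omega}x^{(a)}$ with $|\omega|=j$ are eigenvectors of $T$ with a common eigenvalue $\nu_j$. By symmetry, every pair $x,x'$ at Hamming distance $w$ satisfies
$$\sum_{|\omega|=j}x^\omega x'^\omega=\binom pj\nu_j,\qquad\text{so}\qquad\sum_j\binom pj\nu_js^j=(1-s)^w(1+s)^{p-w}.\tag{11}$$
Fix $\mu<\mu_*$ and put $s=\bar\rho=(\mu/(1-\mu))^{1-1/t}$. By (9), the last identity becomes
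$$\sum_{j=0}^p\frac{\binom pj^{1/t}\nu_j}{Z}\cdot\Big[\binom pj\mu^j(1-\mu)^{p-j}\Big]^{1-1/t}=e^{O(1)}.$$

In each term, the first factor is at most $e^{o(p)}$ by (8), and the second is at most 1. Hence, for some $j$, both are at least $e^{-o(p)}$. The second factor forces $j=(\mu+o(1))p$, so $\binom pj=e^{ph(\mu)+o(p)}\le d$. The first then gives $\nu_j\ge e^{-p\phi(\mu)-o(p)}$. Therefore
$$\Lambda^2\ge\frac1d\binom pj\nu_j^2\ge e^{-p\,[2\phi(\mu)+\gamma-h(\mu)]-o(p)}.\tag{12}$$

Let $\mu\uparrow\mu_*$ sufficiently slowly and use the continuity of $\phi$. Together with (10), this proves $\Lambda^2=e^{-p\mathcal E+o(p)}$, and hence Theorem 2.5. It also gives a degree $j$ with
$$\binom pj\le d,\qquad\frac1d\binom pj\nu_j^2\ge d^{-o(1)}\Lambda^2.\tag{13}$$

It remains to check the three assertions about $\mathcal E$.

- Taking $\rho=1-2\delta$ and a large constant $t$ in (7)–(8) shows that $\mathcal E>0$.
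- Taking $\mu$ small in (12), where $\phi(\mu)\le C\mu$, shows that $\mathcal E<\gamma$.
- At $\mu=\mu_0$ we have $\rho=\bar\rho$ and $t=2$. Then (9) gives $Z^2=e^{p(\log2-h(\delta))}$, which is the simplified formula. ∎

#### A.2.3 Corollary 2.7, Theorem 2.8 and Proposition 2.9

Put $u=g_{\rm new}/\|g_{\rm new}\|$ and $v_j=g_j/\|g_j\|$. By exchangeability, the conditions on index 1 in Assumption 2.1 also hold for index 2, with a reference matrix that does not depend on $z_2$. We work on the event that they hold for both indices.

**Proof of Corollary 2.7.** By (A1) and (A2), the matrix $\frac ndH_{/1}^{-1}$ has spectrum in $[1/L,L]$ and lies within $d^{-1/2+o(1)}$ of $\frac nd(H^0)^{-1}$. Apply Lemma A.3 to the latter matrix and use $\Lambda\ge d^{-1/2}$. This gives $\frac ndu^\top H_{/1}^{-1}v_1=O_p(d^{o(1)}\Lambda)$, whereas $\frac ndv_1^\top H_{/1}^{-1}v_1\ge1/L$. Finally, $\|g_{\rm new}\|/\|g_1\|\le L^2$. ∎

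**Proof of Theorem 2.8.**

**Step 1: Signal and noise.** Let $K=Mk$, $\mathbf S=[S_1,\dots,S_M]$ and $\chi=\|\mathbf S^\top u\|$. Decompose $\mathbf S$ along $u$ and its orthogonal complement. This gives
$$\mathbf S\mathbf S^\top u=\chi^2u+\chi(I-uu^\top)\xi,$$
where, after adjoining an independent coordinate along $u$, the vector $\xi\sim N(0,I_d)$ is independent of the data and of $\chi$. Since $\chi^2$ is chi-squared with $K$ degrees of freedom, $\chi/\sqrt K$, $\sqrt K/\chi$ and $(\chi^2-K)/\chi$ are all $O_p(1)$.

Let $A_j=A(H_{/j})$ be as in Lemma A.2, and let $\sigma_j=\dot\ell_j\|g_j\|/\operatorname{tr}H_{/j}$. Given the data, apply Lemma A.2(b) with $\kappa=L^2$ to each of the $M$ independent projections. For $j=1,2$ we get
$$\operatorname{tr}(H_{/j})\sum_su^\top Q_{S_s}(H_{/j})v_j=v_j^\top\mathbf S\mathbf S^\top u+Ku^\top(A_j-I)v_j+O_p\big(L^6k\sqrt{M/d}\big).$$
Consequently,
$$\tau_j=\frac{\chi\|g_{\rm new}\|}M\,\sigma_j\,(\xi^\top v_j+e_j),\qquad e_j=\frac K\chi u^\top A_jv_j+O_p\big(|u^\top v_j|+L^6\sqrt{k/d}\big).\tag{14}$$

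By Lemma A.2(a), $A_j$ lies within $d^{-1/2+o(1)}$ of a symmetric matrix of norm $d^{o(1)}$ that does not depend on $z_j$. Lemma A.3 now gives
$$|u^\top A_1v_1|+|u^\top v_1|=O_p(d^{o(1)}\Lambda),\qquad|u^\top A_2v_2|+|u^\top v_2|=O_p(d^{-1/2+o(1)}).\tag{15}$$
So far the only restriction on the projections is $k\le d/2$.

**Step 2: Comparison with exchangeable scores.** Now suppose $K\le d^{-\epsilon}k^*$. By (14) and (15), there is a deterministic $\eta\to0$ with $\mathbb P(|e_1|+|e_2|>\eta)\to0$. Define $\tau_j^0=\sigma_j\xi^\top v_j$ for all $j$. These scores are exchangeable in $j=1,\dots,n$, because $\sigma_jv_j$ does not involve the test input and $\xi$ is independent of the data.

By Lemma A.3, $|v_1^\top v_2|\le\frac12$ with probability tending to 1. Given such data, each of $\xi^\top v_1$ and $\xi^\top v_2$ has conditional variance at least $\frac34$ given the other. Condition on the one with the smaller $|\sigma_j|$. Since $\sigma_1\ne0$,
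$$\mathbb P\Big(\big||\tau_1^0|-|\tau_2^0|\big|\le\eta(|\sigma_1|+|\sigma_2|)\Big)\le C\eta+o(1).$$
Thus, with probability tending to 1, $|\tau|$ and $|\tau^0|$ put indices 1 and 2 in the same strict order.

Let $R^0$ be the normalized rank of index 1 under $|\tau^0|$, with ties broken at random. Symmetry among the indices $j\ge2$ gives $\mathbb E|R-R^0|\to0$. Exchangeability makes $R^0$ exactly uniform on $\{0,\frac1n,\dots,\frac{n-1}n\}$. ∎

**Proof of Proposition 2.9.** The first bound in (7) holds for integral operators, with the joint density as the kernel of $T$. For even $t$, $\|\Gamma\|_t^t=\operatorname{tr}(\Gamma^\top\Gamma)^{t/2}$ is an integral of products of kernel values. Hence $\|\Gamma\|_t\le\|T\|_t$. Theorem 2.5 therefore holds with $\Lambda$ replaced by $(d^{-1}\sum_l\lambda_l^t)^{1/t}$, which is at least $d^{-1/2}$. The proofs of Lemma A.3 and Theorem 2.8 use nothing else about the design. ∎

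#### A.2.4 Proof of Theorem 2.10

**Step 1: Monomials.** We find $N\le d$ and a map $\psi$ into $\{\pm1\}^N$ such that $\mathbb E\psi\psi^\top=I_N$ and, with probability tending to 1,
$$|\psi(x_1)^\top\psi(x_{\rm new})|\ge d^{-o(1)}\Lambda\sqrt{Nd}.\tag{16}$$
In (B), take all monomials of the degree given by (13). Then (16) follows from (11).

In (G), let $j\le m$ maximize $\alpha^j\theta_j$. By (3), $\alpha^{2j}\min(d,p^j)\asymp d\Lambda^2\ge d^\epsilon$, so $j\ge1$. Put $p'=\min(p-1,\lfloor d^{1/j}\rfloor)$. Let $\psi$ list all products of $j$ distinct signs of the first $p'$ coordinates. Then $N=\binom{p'}j\asymp\min(d,p^j)$, $N\le d$, and $\alpha^2p'\to\infty$.

Corresponding signs of $x_1$ and $x_{\rm new}$ have correlation $\bar\alpha=\frac2\pi\arcsin\alpha\asymp\alpha$. Hence the inner product in (16) has mean $N\bar\alpha^j\asymp\Lambda\sqrt{Nd}$. Let $\omega,\omega'$ be independent uniform $j$-subsets of $[p']$. The ratio of the second moment to the squared mean is
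$$\mathbb E\,\bar\alpha^{-2|\omega\cap\omega'|}\le1+\sum_{l=1}^j\Big(\frac{j^2}{p'\bar\alpha^2}\Big)^l\to1.$$
Chebyshev's inequality gives (16).

**Step 2: Filling the remaining dimensions.** Partition the input space into $n_c\ge d^{1+c}$ cells of equal probability. In (B), use singletons. In (G), use intervals of the last coordinate, so fine that $x_1$ and $x_{\rm new}$ share a cell with probability at most $1/d$. This is possible because $\alpha<1$.

Let $q$ be the largest odd integer not exceeding $d/N$, so that $q\ge d/(3N)$. Assign independent uniform vectors $\zeta\in\{\pm1\}^q$ and $\zeta'\in\{\pm1\}^{d-Nq}$ to each cell, and define
$$g(x)=d^{-1/2}\big(\psi(x)\otimes\zeta(x),\ \zeta'(x)\big)\in\mathbb R^d .$$
Then $\|g(x)\|=1$. The matrix $\mathbb E_xgg^\top$ is a sum over cells of independent positive semidefinite matrices of norm at most $1/n_c$, and its mean is $I/d$. By (F5), $\|d\,\mathbb E_xgg^\top-I\|\le d^{-c}$ with probability tending to 1 over the signs.

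When the two cells differ, $\zeta(x_1)^\top\zeta(x_{\rm new})$ is a sum of $q$ independent signs. It is nonzero because $q$ is odd, and it takes each value with probability at most $C/\sqrt q$. So its absolute value is at least $\sqrt q/\log d$ with probability tending to 1. The coordinates $\zeta'$ contribute $O_p(d^{-1/2})$ to $g(x_1)^\top g(x_{\rm new})$, while $\Lambda\ge d^{-1/2+\epsilon/2}$. With (16), we obtain
$$|g(x_1)^\top g(x_{\rm new})|\ge d^{-o(1)}\Lambda\tag{17}$$
with probability tending to 1 over the signs and inputs jointly.

By Fubini's theorem and Markov's inequality, we can fix the signs so that the bound on $\mathbb E_xgg^\top$ holds and (17) has probability tending to 1 over the inputs.

**Step 3: The scores.** Use $f(x;\beta)=g(x)^\top\beta$, the loss $\frac12(y-f)^2$, and standard Gaussian noise. By (F5), $\|\frac dnH_{/1}-I\|\le d^{-c}$ with probability tending to 1. Given the inputs, each $\dot\ell_j$ is centered Gaussian with variance one minus its leverage, and the leverage is $O_p(d/n)$. Thus Assumption 2.1 holds with $L=2$, and $|\sigma_2/\sigma_1|=O_p(1)$.

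The matrices $\frac ndH_{/1}^{-1}-I$ and $A_1-I$ have norm $O(d^{-c})$, the latter by Lemma A.2(a). Neither depends on $z_1$. By Lemma A.3 and (17), both $\frac ndu^\top H_{/1}^{-1}v_1$ and $u^\top A_1v_1$ therefore equal $(1+o_p(1))\,u^\top v_1$. Since $\mathcal I^{\rm True}=\mathcal I^{\rm ALO}$ for least squares, part 1 follows.

For part 2, we have $\sqrt K\Lambda\ge d^{\epsilon/2}$. By (14) and (17), $|\xi^\top v_1+e_1|\ge d^{-o(1)}\sqrt K\Lambda$ with probability tending to 1. By (15), $|\xi^\top v_2+e_2|=O_p(1+d^{o(1)}\sqrt{K/d})$. Hence
$$|\tau_2/\tau_1|=O_p\Big(d^{o(1)}\big(\sqrt{k^*/K}+\sqrt{k^*/d}\big)\Big)=o_p(1),$$
and $\mathbb ER\le\mathbb P(|\tau_2|\ge|\tau_1|)\to0$. ∎

### A.3 Technical lemmas

**Lemma A.1.** Let $t\ge2$ be real and $\rho\in[0,1]$. If a $2^p\times2^p$ matrix satisfies $|\Gamma(x,x')|\le T_\rho(x,x')$ for all $x,x'$, then $\|\Gamma\|_t^t\le(1+\rho^t)^p$.

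*Proof.* We use induction on $p$; the case $p=0$ is trivial. Split $\Gamma$ into $2\times2$ blocks according to the first bit. Write $\Gamma=X+Y$, where $X$ contains the diagonal blocks and $Y$ the off-diagonal blocks. With $b=(1+\rho^t)^{(p-1)/t}$, the induction hypothesis gives
$$\|X\|_t\le2^{1/t}\tfrac{1+\rho}2\,b,\qquad\|Y\|_t\le2^{1/t}\tfrac{1-\rho}2\,b.$$
Conjugation by $\operatorname{diag}(I,-I)$ shows that $\|X-Y\|_t=\|\Gamma\|_t$. The right side of (F4) is nondecreasing in each of the two norms. Hence $2\|\Gamma\|_t^t\le2b^t(1+\rho^t)$. ∎

**Lemma A.2.** Let $H\succ0$ have condition number at most $\kappa$. Let $k\le d/2$ with $d$ large, and put $A(H)=k^{-1}\operatorname{tr}(H)\,\mathbb E_SQ_S(H)$.

(a) We have $\kappa^{-1}I\preceq A(H)\preceq\kappa I$. If $(1-\eta)H\preceq H'\preceq(1+\eta)H$ with $\eta\le\frac12$, then $\|A(H')-A(H)\|\le4\eta\kappa$.

(b) For unit vectors $u,v$, the variable $F=u^\top(\operatorname{tr}(H)Q_S(H)-SS^\top)v$ has mean $k\,u^\top(A(H)-I)v$ and variance at most $C\kappa^6k^2/d$.

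*Proof.* (a) The map $H\mapsto Q_S(H)$ reverses the semidefinite order and is homogeneous of degree $-1$. Also $\mathbb EQ_S(I)=\frac kdI$. These facts give the first claim. They also give $\frac{1-\eta}{1+\eta}A(H)\preceq A(H')\preceq\frac{1+\eta}{1-\eta}A(H)$, which implies the second.

(b) The formula for the mean follows from the definition. Normalize $\operatorname{tr}H=d$ and put $B=S^\top HS/d$. Then $F=u^\top S(B^{-1}-I)S^\top v$. Differentiating in $S$,
$$\|\nabla F\|_F\le\|B^{-1}\|\,\|B-I\|\,\big(\|S^\top u\|+\|S^\top v\|\big)+\frac{2\kappa}d\,\|S\|\,\|B^{-1}\|^2\,\|S^\top u\|\,\|S^\top v\|.$$

In every fixed $L^q$, the norms $\|S^\top u\|,\|S^\top v\|$ are $O(\sqrt k)$ and $\|S\|=O(\sqrt d)$. By (F6), $\|B^{-1}\|=O(\kappa)$ in $L^q$. For a fixed unit vector $a$, Bernstein's inequality gives $\mathbb P(|a^\top Ba-1|>\kappa s)\le2e^{-cd\min(s,s^2)}$. A $\frac14$-net of size $9^k$ then gives $\|B-I\|=O(\kappa\sqrt{k/d})$ in $L^q$. By Hölder's inequality, $\mathbb E\|\nabla F\|_F^2\le C\kappa^6k^2/d$.

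The function $F$ is square integrable and smooth outside the rank-deficient matrices, which almost every coordinate line misses. So it lies in the Gaussian Sobolev space, and the Poincaré inequality gives the variance bound. ∎

**Lemma A.3.** Suppose Assumption 2.1 holds. For $j=1,2$, let $B_j$ be a symmetric matrix depending only on $(z_l)_{l\ne j}$. Then
$$|u^\top B_1v_1|=O_p\big(d^{o(1)}\Lambda\|B_1\|\big),\quad|u^\top B_2v_2|=O_p\big(d^{-1/2+o(1)}\|B_2\|\big),\quad|v_1^\top v_2|=O_p\big(d^{-1/2+o(1)}\big).$$

*Proof.* By scaling and splitting into positive and negative parts, we may assume $0\preceq B_j\preceq I$. Put $\tilde g=g_*\mathbf 1\{\|g_*\|\le2L\}$. With probability tending to 1,
$$\big|g_{\rm new}^\top B_jg_j-\tilde g(x_{\rm new})^\top B_j\tilde g(x_j)\big|\le3L^2/\sqrt d\le3L^2\Lambda .$$
Normalizing the two gradients costs a factor of at most $L^2$.

For $j=1$, condition on $B_1$, which is independent of $(x_1,x_{\rm new})$. Apply Theorem 2.5 to the map $B_1^{1/2}\tilde g/(2L)$, and then Markov's inequality.

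For $j=2$, the input $x_2$ is independent of $(B_2,x_{\rm new})$. Therefore $\mathbb E\big(\tilde g(x_{\rm new})^\top B_2\tilde g(x_2)\big)^2\le4L^3/d$. The same calculation with $x_1$ in place of $x_{\rm new}$ and $B_2=I$ bounds $v_1^\top v_2$. ∎
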